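# A Tilted Steepest Descent Method for Variable Order Vector Optimization: Full Convergence and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** For $K$-convex problems with a variable order, the steepest descent-like method of Bello Cruz and Bouza Allende has weakly efficient accumulation points, provided that the ordering cones lie in a common pointed cone, two Lipschitz conditions hold, and some point dominates all the iterates. We tilt its direction towards an interior element of the dual cone. Suppose that the objective is $K$-convex and continuously differentiable, the cone and generator maps are closed, and some point dominates the iterates of the new method. We prove that the whole sequence converges to a weakly efficient point. Neither the common cone nor the Lipschitz conditions are needed, and convex constraints are allowed. If the Jacobian is also locally Lipschitz, an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$ iterations. On a normalized class of problems of unrestricted dimension, this order is optimal among descent methods whose steps lie in the span of the gradients at the iterates. On the same class, descent along the original direction needs $\Omega(\varepsilon^{-2})$ iterations in the worst case, whatever the stepsizes.

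**Keywords** full convergence · gradient-like method · iteration complexity · $K$-convexity · variable order · weakly efficient points

**Mathematics Subject Classification (2020)** 90C29 · 90C30 · 90C60

## 1 Introduction

In vector optimization with a variable order, the cone $K(x)$ of preferred changes of the objective depends on the point $x$. Such models describe decision makers whose trade-offs vary with the current alternative; see [2, 3]. The relation "better than" need not be transitive, and this is the main difficulty in the analysis of descent methods.

The steepest descent method of [4, 5] was carried over to variable orders by Bello Cruz and Bouza Allende [1]. They assume that one pointed cone contains every $K(x)$, that the generators of the dual cones depend Lipschitz continuously on $x$, and that the Jacobian is locally Lipschitz. If the objective is $K$-convex and some point dominates all the iterates, their Theorem 5.2 states that the accumulation points exist and are weak solutions. Convergence of the whole sequence is left open in [1, Remark 5.1], because an accumulation point need not dominate the earlier iterates.

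The same authors later treated convex constraints and inexact directions [6]. The common cone and the Lipschitz conditions remain in [6, Theorem 4.3], and the conclusion in the $K$-convex case again concerns accumulation points. A Newton-like method for strongly convex problems is studied in [7], and subgradient methods for variable inequalities in [8]. For a fixed order, upper complexity bounds can be found in [9–11] and lower bounds in [12]. We know of no published sharp bound for $K$-convex problems with a variable order.

In this work we change the direction of [1], while keeping its Armijo inequality at every step. For a smooth $K$-convex objective, closed cone and generator maps, and a point dominating the iterates, the whole sequence converges to a weak solution (Theorem 4.2). The common cone and both Lipschitz conditions are removed. With a locally Lipschitz Jacobian, the method needs $O(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$ iterations to reach stationarity $\varepsilon$ (Theorem 5.1).

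We also give two worst-case lower bounds, on problems that satisfy the convexity, domination, cone and regularity hypotheses of [1]. Descent along the original direction needs $\Omega(\varepsilon^{-2})$ iterations, already in the plane (Theorem 6.1). When the dimension is unrestricted, no descent method moving in the span of the gradients at its iterates improves the order of our bound (Theorem 6.2). Our convergence theorem concerns the modified method, not the original one.

Several ingredients come from earlier work. Minimizing a weighted sum over the points better than the current one is the idea of the proximal method in [13]. Our subproblem is a moving balls approximation [14] of that problem, and Lemma 3.1 is the usual three-point inequality for such models; compare [15]. A square root of a logarithm also appears in the path length bounds of [16] for convex quadratics. The span model, and the device of revealing one coordinate at a time, are classical [17].

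Section 2 collects the preliminaries and Section 3 presents the method. Its convergence is proved in Section 4 and its complexity in Section 5. Section 6 contains the lower bounds.

## 2 Preliminaries

Norms are Euclidean, or operator norms for matrices. We write $B(x,r)$ for the closed ball and $s_+:=\max\{s,0\}$.

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $\nabla F$. For each $x\in\mathbb R^n$, let $K(x)\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We consider the problem
$$K-\min F(x),\qquad x\in C. \tag{1}$$
A point $x\in C$ is a *weak solution* if $F(y)-F(x)\notin-\operatorname{int}K(x)$ for all $y\in C$. It is *stationary* if $\nabla F(x)(y-x)\notin-\operatorname{int}K(x)$ for all $y\in C$.

As in [1], $G(x)$ is a compact set of unit vectors whose convex hull generates the dual cone $K^*(x)$, and
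$$\rho(x,z):=\max_{y\in G(x)}\langle y,z\rangle,\qquad \phi(x,v):=\rho(x,\nabla F(x)v).$$
Thus $\rho(x,z)\le0$ iff $z\in-K(x)$, and $\rho(x,z)<0$ iff $z\in-\operatorname{int}K(x)$.

**Throughout the paper, the graphs of $K$ and $G$ are assumed to be closed.** The hypotheses of [1, Theorems 5.1 and 5.2], in the form used in [6], are the following.

- **(H1)** All the cones $K(x)$ lie in one closed, convex and pointed cone $\mathcal K$.
- **(H2)** The graph of $G$ is closed.
- **(H3)** $G$ is Lipschitz for the Hausdorff distance.
- **(H4)** $\nabla F$ is locally Lipschitz.

Our standing assumption follows from (H3), since $K(x)=\{z:\rho(x,-z)\le0\}$ and (H3) makes $\rho$ continuous.

Algorithm A of [1] is stated for $C=\mathbb R^n$. It computes the minimizer $v^k$ of $\|v\|^2/2+\beta_k\phi(x^k,v)$ and sets $x^{k+1}=x^k+\gamma_kv^k$. Here $\gamma_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which the Armijo inequality
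$$F(x^k)+\sigma\nabla F(x^k)(x^{k+1}-x^k)-F(x^{k+1})\in K(x^k) \tag{2}$$
holds, with $\sigma\in(0,1)$. We measure stationarity through the same subproblem, defining $\omega(x)\ge0$ by
$$-\tfrac12\omega(x)^2=\min_{v\in C-x}\left\{\phi(x,v)+\tfrac12\|v\|^2\right\}. \tag{3}$$
A point $x$ is *$\varepsilon$-stationary* if $\omega(x)\le\varepsilon$. The next two propositions are essentially contained in [1, 6].

**Proposition 2.1**

*(i) The function $\omega$ is lower semicontinuous on $C$, and it vanishes exactly at the stationary points.*

*(ii) Let $C=\mathbb R^n$, and let $\bar g$ be the element of least norm of $\nabla F(x)^T\operatorname{conv}G(x)$. Then $\omega(x)=\|\bar g\|=\max_{\|v\|\le1}\{-\phi(x,v)\}$, and the direction of Algorithm A at $x$ is $-\beta_k\bar g$.*

*Proof* (i) Since $G$ is closed and bounded, $x\mapsto\phi(x,y-x)+\|y-x\|^2/2$ is upper semicontinuous for each $y\in C$. So is the infimum over $y$. By positive homogeneity of $\phi(x,\cdot)$ and convexity of $C$, the minimum in (3) is negative iff $\phi(x,v)<0$ for some $v\in C-x$.

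(ii) We have $\phi(x,v)\ge\langle\bar g,v\rangle$ for all $v$. By the characterization of the projection, equality holds when $v$ is a nonnegative multiple of $-\bar g$. All the assertions follow. □

The function $F$ is *$K$-convex* if, for all $x,y\in C$ and $t\in[0,1]$,
$$(1-t)F(x)+tF(y)-F(x+t(y-x))\in K(x+t(y-x)).$$

**Proposition 2.2** *$F$ is $K$-convex iff*
$$F(y)-F(x)-\nabla F(x)(y-x)\in K(x)\qquad\text{for all }x,y\in C. \tag{4}$$
*In that case, every stationary point is a weak solution.*

*Proof* Divide the defining inclusion by $t$ and let $t\downarrow0$. Since $K$ is closed, we obtain (4). For the converse, take a convex combination of the two inclusions (4) based at $x+t(y-x)$. Finally, if $F(y)-F(x)\in-\operatorname{int}K(x)$, then (4) gives $\nabla F(x)(y-x)\in-\operatorname{int}K(x)$. □

The common cone will be replaced by the following object, which always exists.

**Lemma 2.1** *There is a locally Lipschitz map $e:\mathbb R^n\to\mathbb R^m$ with $\|e(x)\|=1$ and $e(x)\in\operatorname{int}K^*(x)$ for all $x$. For any such map,*
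$$\langle e(x),z\rangle\le\rho(x,z)\qquad\text{for all }z\in-K(x). \tag{5}$$
*Moreover, for each compact set $U$ there is $\kappa>0$ such that*
$$\langle e(x),z\rangle\ge\kappa\|z\|\qquad\text{for all }x\in U,\ z\in K(x). \tag{6}$$

*Proof* Since $K(\bar x)$ is pointed, some vector has a positive inner product with all unit vectors of $K(\bar x)$. Since $K$ is closed, that vector has the same property for all $x$ near $\bar x$. Glue these vectors by a smooth partition of unity and normalize the result.

For (5), write $e(x)=cw$ with $c>0$ and $w\in\operatorname{conv}G(x)$. As $\|w\|\le1$, we have $c\ge1$. Hence $\langle e(x),z\rangle\le c\rho(x,z)\le\rho(x,z)$ whenever $\rho(x,z)\le0$.

Inequality (6) follows from the compactness of $\{(x,z):x\in U,\ z\in K(x),\ \|z\|=1\}$. □

We fix such a map $e$. Under (H1), it can be taken constant, in $\operatorname{int}\mathcal K^*$. If $G(x)$ is given by finitely many locally Lipschitz generators, their normalized sum can be used.

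## 3 A Tilted Steepest Descent-like Method

In this section we present the algorithm and show that it is well defined. For a nonstationary point $x\in C$ and $t\in(0,1]$, put
$$a(v):=\langle e(x),\nabla F(x)v\rangle+\frac{\|v\|^2}{2t},\qquad b(v):=\phi(x,v)+\frac{\|v\|^2}{2t}.$$
The steepest descent direction minimizes $b$. We only require $b$ to be nonpositive, and use the remaining freedom to decrease $a$:
$$v_t(x):=\operatorname{argmin}\{a(v):\ v\in C-x,\ b(v)\le0\}. \tag{7}$$
The feasible set is closed, convex and contains $0$, and $a$ is strongly convex. So $v_t(x)$ exists and is unique.

**Algorithm B**

**Initialization:** Take $x^0\in C$ and $\sigma\in(0,1)$.

**Iterative step:** If $\omega(x^k)=0$, stop. Otherwise, let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $v=v_t(x^k)$ satisfies
$$\|F(x^k+v)-F(x^k)-\nabla F(x^k)v\|\le(1-\sigma)\frac{\|v\|^2}{2t}, \tag{8}$$
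$$2e(x^k)-e(x^k+v)\in K^*(x^k+v). \tag{9}$$
Set $v^k=v_{t_k}(x^k)$ and $x^{k+1}=x^k+v^k$.

Test (9) holds automatically when $e$ is constant.

**Lemma 3.1** *Let $x\in C$ be nonstationary, $t\in(0,1]$ and $v=v_t(x)$. There is $\lambda\in(0,1]$ such that*
$$\lambda a(v)+\frac{\|u-v\|^2}{2t}\le\lambda a(u)+(1-\lambda)b(u)\qquad\text{for all }u\in C-x. \tag{10}$$
*Moreover,*
$$-2t\lambda a(v)\ge\max\{\|v\|^2,\ t^2\omega(x)^2\}, \tag{11}$$
$$\frac{t\,\omega(x)^2}{2\|\nabla F(x)\|}\le\|v\|\le2t\|\nabla F(x)\|. \tag{12}$$

*Proof* Let $\bar u$ be $t$ times the minimizer in (3). Then $\bar u\in C-x$ and $b(\bar u)=-t\omega(x)^2/2<0$, so (7) satisfies Slater's condition. Hence there is $\mu\ge0$ such that $v$ minimizes $a+\mu b$ on $C-x$ and $\mu b(v)=0$. Put $\lambda=1/(1+\mu)$. The function $\lambda a+(1-\lambda)b$ is strongly convex with modulus $1/t$, and its minimum value on $C-x$ is $\lambda a(v)$. This gives (10).

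Since $\phi(x,\bar u)<0$, (5) yields $a(\bar u)\le b(\bar u)$. Taking $u=0$ and $u=\bar u$ in (10) proves (11).

By (11), $t\omega(x)^2/2\le-a(v)\le\|\nabla F(x)\|\|v\|$. From $b(v)\le0$ we get $\|v\|^2/(2t)\le\|\nabla F(x)\|\|v\|$. These are the two inequalities in (12). □

**Remark 3.1** For $C=\mathbb R^n$, the optimality condition for $\lambda a+(1-\lambda)b$ reads
$$v_t(x)=-t\nabla F(x)^T\big(\lambda e(x)+(1-\lambda)w\big),\qquad w\in\operatorname{conv}G(x).$$
So $v_t(x)$ is the steepest descent direction for the tilted generators $\lambda e(x)+(1-\lambda)G(x)$. The value $\lambda=0$ would give the direction of Algorithm A.

We write $\lambda_k$ for the number given by Lemma 3.1 at $(x^k,t_k)$, and
$$D_k:=\langle e(x^k),F(x^k)-F(x^{k+1})\rangle,\qquad s_k:=\max\{\|v^k\|,\ t_k\omega(x^k)\}.$$

**Proposition 3.1**

*(i) Algorithm B is well defined. Each nonstationary point of $C$ has a neighborhood $V$ in $C$ and a number $\tau>0$ such that $t_k\ge\tau$ whenever $x^k\in V$.*

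*(ii) Every step satisfies the Armijo inequality (2) and the descent condition*
$$F(x^k)-F(x^{k+1})\in K(x^k). \tag{13}$$

*(iii) With $a$ taken at $(x^k,t_k)$, we have*
$$D_k\ge-a(v^k),\qquad s_k^2\le2t_k\lambda_kD_k,\qquad D_k\ge\tfrac12t_k\omega(x^k)^2. \tag{14}$$

*Proof* (i) By Proposition 2.1(i), a nonstationary point has a compact neighborhood $V$ in $C$ on which $\omega\ge c>0$ and $\|\nabla F\|\le\Gamma$. By (12), for $x\in V$ and $v=v_t(x)$,
$$\frac{tc^2}{2\Gamma}\le\|v\|\le2t\Gamma.$$
So the right side of (8) is at least $(1-\sigma)c^2\|v\|/(4\Gamma)$. The left side is $o(\|v\|)$ as $t\to0$, uniformly on $V$.

Next, take $\kappa$ from (6) for a compact set containing all the points $x+v$. Test (9) holds as soon as $\|e(x)-e(x+v)\|\le\kappa/2$. Thus both tests hold for all small $t$, uniformly on $V$.

(ii) For $y\in G(x^k)$, test (8) gives
$$\langle y,F(x^{k+1})-F(x^k)-\sigma\nabla F(x^k)v^k\rangle\le(1-\sigma)b(v^k)\le0,$$
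which is (2). As $\nabla F(x^k)v^k\in-K(x^k)$, (13) follows.

(iii) The first inequality follows from (8). The second then follows from (11), and the third from $\lambda_k\le1$. □

## 4 Convergence of the Method

In this section and the next, $\{x^k\}$ is generated by Algorithm B. We first check that, without convexity, the conclusion of [1, Theorem 5.1] is retained. Hypotheses (H3) and (H4) are not required.

**Theorem 4.1** *If (H1) holds, then every accumulation point of $\{x^k\}$ is stationary.*

*Proof* Choose $\bar e$ with $\langle\bar e,z\rangle\ge\|z\|$ on $\mathcal K$. By (13),
$$D_k\le\|F(x^k)-F(x^{k+1})\|\le\langle\bar e,F(x^k)\rangle-\langle\bar e,F(x^{k+1})\rangle.$$
If there is an accumulation point, the monotone sequence $\langle\bar e,F(x^k)\rangle$ converges. Then $D_k\to0$, and $t_k\omega(x^k)^2\to0$ by (14). Along a subsequence converging to a nonstationary point, however, both $t_k$ and $\omega(x^k)$ would stay away from zero, by Propositions 3.1(i) and 2.1(i). □

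We turn to the $K$-convex case, where (H1) is no longer assumed. As in [1], let
$$T:=\{x\in C:\ F(x^k)-F(x)\in K(x^k)\text{ for all }k\}.$$
For a fixed $\hat x\in T$, put
$$r_k:=\|x^k-\hat x\|,\qquad h_k:=\langle e(x^k),F(x^k)-F(\hat x)\rangle,\qquad h_k^+:=h_k-D_k.$$
The following estimate is the reason for the tilt. It shows that a step which removes only a small fraction of $h_k$ must bring the iterate closer to $\hat x$ by a correspondingly large amount.

**Lemma 4.1** *Let $F$ be $K$-convex and $\hat x\in T$. Then $h_k^+\ge h_{k+1}/2\ge0$, $r_{k+1}\le r_k$, and*
$$s_k^2\,h_k^+\le D_k\,(r_k^2-r_{k+1}^2). \tag{15}$$

*Proof* We have $h_k^+=\langle e(x^k),F(x^{k+1})-F(\hat x)\rangle$ and $F(x^{k+1})-F(\hat x)\in K(x^{k+1})$. So the first assertion follows from (9).

Let $u=\hat x-x^k$. By (4),
$$-\nabla F(x^k)u\in F(x^k)-F(\hat x)+K(x^k)\subset K(x^k).$$
Consequently,
$$a(u)\le-h_k+\frac{r_k^2}{2t_k},\qquad b(u)\le\frac{r_k^2}{2t_k}.$$
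Insert these bounds in (10), and use $a(v^k)\ge-D_k$ and $\|u-v^k\|=r_{k+1}$. We obtain
$$2t_k\lambda_kh_k^+\le r_k^2-r_{k+1}^2.$$
In particular, $r_{k+1}\le r_k$. Multiplying by $D_k>0$ and using (14) gives (15). □

**Theorem 4.2** *Let $F$ be $K$-convex and $T\ne\emptyset$. Then either Algorithm B stops at a weak solution of Problem (1), or the whole sequence $\{x^k\}$ converges to a weak solution.*

*Proof* If the algorithm stops, Propositions 2.1(i) and 2.2 apply. Otherwise, fix $\hat x\in T$. By Lemma 4.1, the sequence lies in the compact convex set $C\cap B(\hat x,r_0)$. Let $\Gamma$ bound $\|\nabla F\|$ on this set, and take the corresponding $\kappa$ from (6).

*Case 1: some accumulation point $x^*$ satisfies $F(x^*)=F(\hat x)$.* Then $x^*\in T$. By Lemma 4.1, $\|x^k-x^*\|$ is nonincreasing, and hence $x^k\to x^*$.

*Case 2: there is no such accumulation point.* Then there is $c>0$ with $\|F(x^k)-F(\hat x)\|\ge c$ for all large $k$. For these $k$, Lemma 4.1 and (6) give $h_k^+\ge\kappa c/2$. Since $D_k\le\Gamma\|v^k\|$ and $s_k\ge\|v^k\|>0$, inequality (15) yields
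$$\|v^k\|\le\frac{2\Gamma}{\kappa c}\,(r_k^2-r_{k+1}^2).$$
Thus $\sum_k\|x^{k+1}-x^k\|<\infty$, and the sequence converges.

In both cases $x^k\to x^*$ for some $x^*\in C$, so $v^k\to0$. By (12), $t_k\omega(x^k)^2\le2\Gamma\|v^k\|\to0$. Propositions 3.1(i) and 2.1(i) then force $x^*$ to be stationary. By Proposition 2.2, it is a weak solution. □

**Remark 4.1** The proof does not show that the limit belongs to $T$, which was the obstacle noted in [1, Remark 5.1]. It shows that the sequence has finite length whenever this fails.

**Remark 4.2** Theorem 4.2 covers problems excluded by (H1). For example, let $F(x)=(x_1^2,x_2^2)$, and let $K^*(x)$ be generated by $(1,\exp x_1)$ and $(1,2\exp x_1)$. Since $K(x)\supset\mathbb R^2_+$, the function $F$ is $K$-convex and $0\in T$ for every sequence. But $\bigcap_xK^*(x)=\{0\}$, so the cones $K(x)$ do not even lie in a common halfspace.

## 5 Complexity of the Method

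We now turn Lemma 4.1 into a rate. Given $\hat x\in T$, set
$$R:=\|x^0-\hat x\|,\qquad\Gamma:=\max_{C\cap B(\hat x,R)}\|\nabla F\|,\qquad U:=C\cap B(\hat x,R+2\Gamma).$$
Let $M\ge0$ satisfy
$$|\langle e(x)-e(y),z\rangle|\le M\|x-y\|\,\langle e(y),z\rangle\qquad\text{for all }x,y\in U,\ z\in K(y). \tag{16}$$
Such an $M$ exists by Lemma 2.1. If $e$ is constant, we take $M=0$.

**Theorem 5.1** *Let $F$ be $K$-convex and $\hat x\in T$, and let $\nabla F$ be $L$-Lipschitz on $U$. Given $\varepsilon>0$, suppose that $\omega(x^k)\ge\varepsilon$ for $k=0,\dots,N$. Define*
$$\tau:=\Big(\max\Big\{1,\ \frac{2L}{1-\sigma},\ 8M\Gamma\Big\}\Big)^{-1},\qquad\Lambda:=\ln\frac{2h_0}{\tau\varepsilon^2}.$$
*Then $\Lambda\ge0$ and*
$$N\le\Big(\frac1{\tau\varepsilon}+4M\Big)\Big(R\sqrt{3\Lambda}+6MR^2\Big)+2\Lambda. \tag{17}$$
*Each iteration tries at most $1+\log_2(1/\tau)$ values of $t$.*

*Proof* By Lemma 4.1 and (12), all trial points lie in $U$. Test (8) holds if $Lt\le1-\sigma$. By (16), test (9) holds if $M\|v\|\le1/2$, and hence if $4M\Gamma t\le1$. Therefore $t_k\ge\tau$, which proves the last assertion.

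For $k\le N$, we have $s_k\ge\tau\varepsilon$. By Lemma 4.1 and (14), also $h_k\ge D_k\ge\tau\varepsilon^2/2$. So $\Lambda\ge0$ and $\ln(h_0/h_N)\le\Lambda$.

For $k<N$ we have $h_k^+\ge h_{k+1}/2>0$. Put $\mu_k:=h_k/h_k^+=1+D_k/h_k^+$. Then (15) becomes
$$s_k^2\le(\mu_k-1)(r_k^2-r_{k+1}^2). \tag{18}$$
By Lemma 4.1 and (16),
$$h_k^+\ge\max\{\tfrac12,\ 1-Ms_k\}\,h_{k+1}\ge\exp(-2Ms_k)\,h_{k+1}.$$

Split the indices $k<N$ into $I_1=\{k:\mu_k\le4\}$ and $I_2=\{k:\mu_k>4\}$, and let $\ell:=\sum_{k\in I_1}s_k$. Since $\ln\mu\ge(\mu-1)/3$ on $[1,4]$,
$$\ln\frac{h_k}{h_{k+1}}\ge\frac{\mu_k-1}{3}-2Ms_k\quad(k\in I_1),\qquad\ln\frac{h_k}{h_{k+1}}\ge\ln2\ge\frac12\quad(k\in I_2).$$
Adding these inequalities, we get
$$\frac13\sum_{k\in I_1}(\mu_k-1)+\frac{|I_2|}{2}\le\Lambda+2M\ell. \tag{19}$$
By (18), the Cauchy–Schwarz inequality and (19),
$$\ell^2\le R^2\sum_{k\in I_1}(\mu_k-1)\le3R^2(\Lambda+2M\ell).$$
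Hence $\ell\le R\sqrt{3\Lambda}+6MR^2$. Finally, $|I_1|\le\ell/(\tau\varepsilon)$, and $|I_2|\le2\Lambda+4M\ell$ by (19). This proves (17). □

To compare different methods, we need a class of problems on which $T\neq\emptyset$ for all of them.

**Definition 5.1** *The class $\mathcal P$ consists of the problems (1) with $C=\mathbb R^n$, in any dimensions $n$ and $m$, together with a starting point $x^0$, such that:*

*(a) $F$ is $K$-convex and (H1)–(H4) hold;*

*(b) there is $\hat x\in B(x^0,1)$ with $F(x)-F(\hat x)\in K(x)$ for all $x$;*

*(c) $\nabla F$ is $1$-Lipschitz on $B(\hat x,3)$.*

**Corollary 5.1** *Let $\varepsilon\in(0,1)$. On every problem of $\mathcal P$, Algorithm B with $\sigma=1/2$ and a constant $e\in\operatorname{int}\mathcal K^*$ reaches an $\varepsilon$-stationary point within $1+14\,\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)}$ iterations.*

*Proof* Since $F(x)-F(\hat x)\in\mathcal K$ for all $x$, we have $\pm\nabla F(\hat x)v\in\mathcal K$ for all $v$. Thus $\nabla F(\hat x)=0$, which gives $\Gamma\le1$ and $h_0\le1/2$.

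Theorem 5.1 applies with $L=1$, $M=0$, $\tau=1/4$ and $\Lambda\le2\ln(2/\varepsilon)$. It yields
$$N\le4\varepsilon^{-1}\sqrt{6\ln(2/\varepsilon)}+4\ln(2/\varepsilon).$$
It remains to use $\sqrt{\ln(2/\varepsilon)}\le1/\varepsilon$. □

This bound does not depend on $n$, $m$, $\mathcal K$ or the Lipschitz constant of $G$.

## 6 Lower Complexity Bounds

Both examples of this section are built in the same way. We choose finitely many nonvanishing maps $w_j:\mathbb R^n\to\mathbb R^m$ and set
$$G(x)=\{w_j(x)/\|w_j(x)\|\}_j,\qquad K(x)=\{z:\langle w_j(x),z\rangle\ge0\text{ for all }j\}.$$
We say that $w_j(x)$ *represents* the function $y\mapsto\langle w_j(x),F(y)\rangle$. By Proposition 2.2, $F$ is $K$-convex if each such function lies above its tangent plane at $x$. Likewise, $F(x)-F(\hat x)\in K(x)$ if none of these functions is larger at $\hat x$ than at $x$.

We first show that the rate of Section 5 cannot be obtained with the direction of Algorithm A.

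**Theorem 6.1** *There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some problem of $\mathcal P$ with $n=2$, $m=5$ and polynomial $F$ has the following property. If a sequence starting at $x^0$ satisfies (13), and each $x^{k+1}-x^k$ is a multiple of the direction of Algorithm A at $x^k$, then $\omega(x^k)>\varepsilon$ for all $k\le c\,\varepsilon^{-2}$. The cone $\mathcal K$ and the Lipschitz constant of $G$ can be taken independent of $\varepsilon$.*

*Proof* Let $0<\delta\le1/4$, $q(x)=\|x\|^2$, $x^\perp=(-x_2,x_1)$ and
$$F(x)=\big(q(x),\ q(x)^2,\ q(x)^3,\ \delta q(x)x_1,\ \delta q(x)x_2\big).$$
As generators, take the seven constant vectors
$$(1,0,0,0,0),\quad(0,1,0,0,0),\quad(0,0,1,0,0),\quad(1,1,0,\pm1,0),\quad(1,1,0,0,\pm1),$$
together with
$$w(x)=\big(q(x)^2+\delta^2,\ -2q(x),\ 1,\ x^\perp\big).$$

*Step 1: the hypotheses.* The constant vectors define a pointed cone $\mathcal K$ containing every $K(x)$. Also, $(1,1,1,0,0)\in\operatorname{int}K(x)$. We have $\|w(x)\|\ge\max\{1,\|x\|^4\}$, while $\|\nabla w(x)\|=O(1+\|x\|^3)$. So $G$ is Lipschitz, uniformly in $\delta$.

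The constant vectors represent $q$, $q^2$, $q^3$ and $q+q^2\pm\delta qx_i$. These functions are convex. Indeed, the Hessian of $q+q^2$ is at least $(2+4q)I$, and that of $\delta qx_i$ has norm at most $6\delta\|x\|\le2+4q$. All of them have zero gradient at $\hat x=0$, so they are minimized there.

The vector $w(x)$ represents
$$Q_x(y)=q(y)\big(q(y)-q(x)\big)^2+\delta q(y)\langle x^\perp,y\rangle+\delta^2q(y).$$
We have $Q_x(0)=0\le Q_x(x)$ and
$$g:=\nabla Q_x(x)=\delta q(x)x^\perp+2\delta^2x.$$
A direct computation gives
$$Q_x(y)-Q_x(x)-\langle g,y-x\rangle=q(y)\big(q(y)-q(x)\big)^2+\delta\big(q(y)-q(x)\big)\langle x^\perp,y\rangle+\delta^2\|y-x\|^2.$$
This is nonnegative, because $|\langle x^\perp,y\rangle|=|\langle(x-y)^\perp,y\rangle|\le\|y-x\|\|y\|$. Hence $F$ is $K$-convex, and $F(x)-F(0)\in K(x)$ for all $x$.

*Step 2: the direction.* Suppose that $q=q(x)\in[1/2,1]$. Then
$$\delta^2q^3\le\|g\|^2\le2\delta^2q^3,\qquad\langle\nabla(q^l),g\rangle=4l\delta^2q^l\quad(l=1,2,3),$$
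$$|\langle\nabla(\delta qx_i),g\rangle|\le4\delta^3q+\delta q\|g\|\le4\delta^2q.$$
So each of the seven convex functions has derivative at least $4\delta^2q^3\ge2\|g\|^2$ along $g$. Their coefficient vectors have norm at most $2$, and $\|w(x)\|\ge1$. Thus $\bar g:=g/\|w(x)\|$ satisfies
$$\langle\nabla F(x)^Ty,\bar g\rangle\ge\|\bar g\|^2\qquad\text{for all }y\in G(x).$$
As $\bar g\in\nabla F(x)^TG(x)$, it is the element of least norm in Proposition 2.1(ii). Since $\|w(x)\|^2\le8$, we get $\omega(x)\ge\delta/8$.

*Step 3: slow progress.* For such $x$ and every real $s$,
$$q(x+sg)\ge q-\frac{\langle x,g\rangle^2}{\|g\|^2}\ge q-\frac{4\delta^2}{q}\ge q-8\delta^2.$$
Start at $x^0=(1,0)$. By (13), $q(x^k)$ is nonincreasing. By induction, $q(x^k)\ge1-8\delta^2k\ge1/2$ for $k\le1/(16\delta^2)$. For these $k$, we have $\omega(x^k)\ge\delta/8$.

Finally, let $L_1$ be a Lipschitz constant of $\nabla F$ on $B(0,3)$ that is valid for all $\delta\le1/4$. Replace $F$ by $F/L_1$ and take $\delta=16L_1\varepsilon$. The resulting problem belongs to $\mathcal P$, and $\omega(x^k)\ge2\varepsilon$ for $k\le(64L_1\varepsilon)^{-2}$. □

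**Remark 6.1** The exponent $2$ is exact for Algorithm A on $\mathcal P$. Take $\beta_k=1$, $\sigma=1/2$ and a constant $e$. Then $\|v^k\|=\omega(x^k)$, and (2) and (5) give $\sum_k\gamma_k\omega(x^k)^2\le2h_0\le1$.

By (4) and Proposition 2.1(ii), $\langle v^k,\hat x-x^k\rangle\ge0$. Hence $\|x^k-\hat x\|^2\le1+\sum_j\gamma_j^2\omega(x^j)^2\le2$ and $\|v^k\|\le\sqrt2$. So $x^k+v^k\in B(\hat x,3)$, and Definition 5.1(c) implies $\gamma_k=1$. Therefore $\omega(x^k)\le\varepsilon$ for some $k\le\varepsilon^{-2}$.

We now show that no other choice of directions improves the order in Corollary 5.1, within the following model.

**Definition 6.1** *A sequence $\{x^k\}$ is a first-order descent sequence if it satisfies (13) and*
$$x^{k+1}\in x^0+\sum_{j=0}^k\operatorname{Im}\nabla F(x^j)^T\qquad\text{for all }k.$$

For $C=\mathbb R^n$, Algorithms A and B generate such sequences; see Proposition 2.1(ii) and Remark 3.1. The definition allows memory, momentum, and arbitrary line or subspace searches.

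**Theorem 6.2** *There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some problem of $\mathcal P$ with $n,m=O(\ln(1/\varepsilon))$ has the following property. Every first-order descent sequence starting at $x^0$ satisfies*
$$\omega(x^k)>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}.$$

*Proof* Fix an integer $d\ge2$ and $0<\delta\le16^{-d}/4$. We work in $\mathbb R^d$ with $x^0=0$, and rescale at the end. One convex objective will reveal the coordinates one at a time. The other objectives will force each coordinate to move slowly.

*Step 1: the convex objective.* With the convention $y_0=1$, let
$$p(y)=\sum_{i=1}^d16^{-i}(2y_{i-1}-1-y_i)_+^2+\operatorname{dist}(y,[0,1]^d)^2,$$
$$f(y)=p(y)+\eta\|y\|^2,\qquad\eta=\frac{16^{-d-1}}{d}.$$
The function $f$ is strongly convex with modulus $2\eta$, its gradient is $3$-Lipschitz, and $f(0)=1/16$. We have $1-y_i\le2(1-y_{i-1})+4^i\sqrt{p(y)}$, so by induction
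$$1-y_i\le2\cdot4^i\sqrt{p(y)}\qquad(i=1,\dots,d). \tag{20}$$
Let $\hat x$ minimize $f$. Then $f(\hat x)\le f(1,\dots,1)=\eta d$. Hence $\|\hat x\|\le\sqrt d$ and, by (20), $\hat x_i\ge1/2$ for all $i$. In particular, $f(\hat x)>0$.

Let $X=\{x:x_d=0,\ f(x)\le1/16\}$. We claim that
$$f(x)\ge16^{-d}/4=4\eta d,\qquad\|\nabla f(x)\|\ge f(x)/4\qquad\text{for all }x\in X. \tag{21}$$
The first inequality follows from (20) with $i=d$. For the second, put $\zeta=f(x)$, and let $j$ be the least integer with $16^{-j}\le4\zeta$. Then $1\le j\le d$ and $4^j\sqrt\zeta<2$.

Let $\bar x$ be the projection of $x$ onto $[0,1]^d$. Let $x'$ be obtained from $\bar x$ by replacing its first $j$ coordinates by $1$. We have $\|x-\bar x\|\le\sqrt\zeta\le1/4$. By (20), $0\le1-\bar x_i\le\min\{1,4^{i-j+1}\}$. So $\|x'-\bar x\|^2\le2+1/15$, and $\|x-x'\|\le7/4$.

In $p(x')$, the first $j$ terms and the distance term vanish, and each remaining positive part is at most $1$. Hence
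$$f(x')\le\frac{16^{-j}}{15}+\eta d\le\frac{4\zeta}{15}+\frac\zeta4=\frac{31}{60}\zeta.$$
By convexity, $\|\nabla f(x)\|\ge\frac{29}{60}\cdot\frac47\,\zeta\ge\zeta/4$. This proves (21).

*Step 2: the vector problem.* Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. For $1\le i\le d-1$ and $l=0,1,2$, let
$$\chi_{il}(y)=\big(1-\psi(y_{i+1})\big)\psi(y_i)^l,$$
where $\psi^0\equiv1$. Define $F=(f,(\chi_{il})_{i,l})$, with values in $\mathbb R^{3d-2}$.

Let $c_0\ge1$ be an absolute bound for the norms of the gradients and Hessians of the $\chi_{il}$. Each $\chi_{il}$ depends on at most two coordinates, and each coordinate occurs in at most six of them. So $\nabla F$ is Lipschitz with the absolute constant $L_0=(9+6c_0^2)^{1/2}$.

Put $\nu=\eta/c_0$. As generators, take the constant vectors representing $f\pm\nu\chi_{il}$, and the vectors $w_i(x)$, $1\le i\le d-1$, representing
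$$Q_{x,i}(y)=\frac{\delta}{f(x)}\,f(y)+\big(1-\psi(y_{i+1})\big)\big(\psi(y_i)-\psi(x_i)\big)^2.$$
The nonzero entries of $w_i(x)$ are among $\delta/f(x)$, $\psi(x_i)^2$, $-2\psi(x_i)$ and $1$.

The constant vectors define a pointed cone containing every $K(x)$, and $(1,0,\dots,0)\in\operatorname{int}K(x)$. The function $1/f$ is Lipschitz, since $f(x)\ge\max\{f(\hat x),\eta\|x\|^2\}$ and $\nabla f$ grows at most linearly. So each $w_i$ is Lipschitz, and $\|w_i\|\ge1$. Thus (H1)–(H4) hold.

The functions $f\pm\nu\chi_{il}$ are convex. Since $\hat x_{i+1}\ge1/2$, their gradients vanish at $\hat x$, so they are minimized there. The second term of $Q_{x,i}$ is nonnegative and vanishes at both $x$ and $\hat x$. Hence $Q_{x,i}$ lies above its tangent plane at $x$, and $Q_{x,i}(\hat x)\le Q_{x,i}(x)$. Therefore $F$ is $K$-convex, and $F(x)-F(\hat x)\in K(x)$ for all $x$.

*Step 3: points of $X$ are not nearly stationary.* Let $x\in X$ and $u=-\nabla f(x)/\|\nabla f(x)\|$. By (21), $\|\nabla f(x)\|\ge2\eta$ and $f(x)\ge\delta$. Thus
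$$\langle\nabla(f\pm\nu\chi_{il})(x),u\rangle\le-\tfrac12\|\nabla f(x)\|\le-\frac\delta8,$$
$$\langle\nabla Q_{x,i}(x),u\rangle=-\delta\,\frac{\|\nabla f(x)\|}{f(x)}\le-\frac\delta4.$$
The corresponding coefficient vectors have norms at most $\sqrt2$ and $\sqrt7$. By Proposition 2.1(ii),
$$\omega(x)\ge\delta/12\qquad\text{for all }x\in X. \tag{22}$$

*Step 4: leaving $X$ takes many steps.* Let $E_i$ be the span of the first $i$ coordinate vectors. If $x\in E_i$ and $x_i\le1/2$, then $\operatorname{Im}\nabla F(x)^T\subset E_i$. Indeed, the terms of $p$ with index larger than $i$ have zero gradient at $x$. The remaining terms of $f$ have zero partial derivatives in the coordinates beyond $i$, and the same holds for the functions $\chi_{i'l}$ because $\psi'(0)=0$.

Consider a first-order descent sequence, and write $f_k=f(x^k)$. By (13), $f_k$ is nonincreasing. Set $k_0=0$. For $1\le i\le d-1$, let $k_i$ be the first index with $x_i^k>1/2$, or $\infty$ if there is none. By induction, $x^k\in E_i$ for all $k\le k_i$. In particular, with $N:=k_{d-1}$, all iterates with $k\le N$ belong to $X$.

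Suppose that $N$ is finite. Then $0=k_0<k_1<\dots<k_{d-1}$, and
$$\psi(x_i^{k_{i-1}})=0,\qquad\psi(x_i^{k_i})=1.$$
For $k_{i-1}\le k<k_i$, put $\Delta_k=\psi(x_i^{k+1})-\psi(x_i^k)$. Thus $\sum_{k<N}\Delta_k=d-1$.

For such $k$ we have $x_{i+1}^{k+1}=0$, and (13) gives $Q_{x^k,i}(x^{k+1})\le Q_{x^k,i}(x^k)$. That is,
$$\Delta_k^2\le\delta\Big(1-\frac{f_{k+1}}{f_k}\Big)\le\delta\ln\frac{f_k}{f_{k+1}}.$$
By the Cauchy–Schwarz inequality and (21),
$$(d-1)^2\le N\delta\ln\frac{f_0}{f_N}\le N\delta\ln\big(4\cdot16^{d-1}\big)\le5N\delta(d-1).$$
Whether or not $N$ is finite, (22) now gives
$$\omega(x^k)\ge\delta/12\qquad\text{for all }k\le\frac{d-1}{5\delta}. \tag{23}$$

*Step 5: rescaling.* Replace $F$, $K$ and $G$ by $F(\sqrt d\,x)/(L_0d)$, $K(\sqrt d\,x)$ and $G(\sqrt d\,x)$. The new problem belongs to $\mathcal P$. First-order descent sequences correspond to each other under this change of variables, and $\omega$ is divided by $L_0\sqrt d$. Choose
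$$d=\Big\lfloor\tfrac16\ln\tfrac1\varepsilon\Big\rfloor,\qquad\delta=24L_0\sqrt d\,\varepsilon.$$
Since $16^{-d}\ge\sqrt\varepsilon$, the requirements $d\ge2$ and $\delta\le16^{-d}/4$ hold for small $\varepsilon$. By (23), the rescaled problem satisfies $\omega(x^k)\ge2\varepsilon$ for all $k\le(d-1)/(120L_0\sqrt d\,\varepsilon)$. This proves the theorem. □

Combining Corollary 5.1 and Theorem 6.2 gives the exact order.

**Corollary 6.1** *Among methods generating first-order descent sequences, the optimal worst-case number of iterations needed to reach an $\varepsilon$-stationary point on $\mathcal P$ is $\Theta\big(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}\big)$ as $\varepsilon\to0$. Algorithm B, with the parameters of Corollary 5.1, attains this order.*

## 7 Concluding Remarks

Tilting the steepest descent direction towards the interior of the dual cone has two effects on $K$-convex problems with $T\ne\emptyset$. The whole sequence converges under closedness of $K$ and $G$ alone, without the common cone and the Lipschitz conditions of [1]. On the class $\mathcal P$, the worst-case number of iterations drops from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}$, which is optimal for first-order descent sequences.

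Some restrictions remain. As in [1], the hypothesis $T\ne\emptyset$ refers to the generated sequence, although condition (b) of Definition 5.1 guarantees it for every method. In Theorem 6.2, the dimensions, the cone $\mathcal K$ and the Lipschitz constant of $G$ depend on $\varepsilon$. We do not know whether the logarithmic factor can be removed when these are fixed. That theorem also says nothing about methods that give up descent or use Jacobians at auxiliary points.
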